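# MAXIMUM A-POSTERIORI ESTIMATION BEYOND THE TRACE CLASS – THE RENORMALIZED ONSAGER-MACHLUP FUNCTIONAL OF SEMILINEAR ELLIPTIC FIELDS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let $u$ solve $Pu+f(u)=n$, where $n$ is white noise on a bounded domain of $\mathbf R^d$. Here $P$ is a positive self-adjoint elliptic operator of order $2k>d/2$ with Dirichlet conditions, and $f$ is smooth with $\inf f'>-\lambda_1(P)$. The probability of a small sup norm ball around a Cameron-Martin function is computed, relative to the centered Gaussian one, up to a factor $1+o(1)$. It is the product of a renormalized Onsager-Machlup functional and the exponential of finitely many local counterterms. For $2k\le d$ the first counterterm diverges. For the planar Laplacian it is found explicitly, up to one universal constant.

When $2k\le d$ and $u$ is observed through a smooth sensor in white noise, small ball MAP estimators are shown to forget the data. Among fields bounded by $R$, their values concentrate on the maximizers of $f'$ in $[-R,R]$.

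AMS Subject Classification: Primary 60H15, 60G60. Secondary 60G15, 62M40.

KEYWORDS: Onsager-Machlup, Stochastic PDE, Small Balls, Renormalization, MAP Estimation.

## 1. INTRODUCTION

This paper concerns the prior density and the MAP estimation of fields generated by semilinear elliptic equations. Dembo and Zeitouni [9] built such a theory for linear equations. They also pointed to an obstruction in the nonlinear case: already for the planar Laplacian, small ball probabilities cannot be normalized by a quantity independent of the center of the ball. Our goal is to find what replaces the normalizing constant, and what becomes of the estimator.

The field and the observation, defined precisely in section 2, are

$$Pu+f(u)=n\ \text{ in } D\subset\mathbf R^d,\qquad \dot y=h(u)+\tilde n .\tag{1.1}$$

Here $P$ is positive, self-adjoint and elliptic of order $2k$, with Dirichlet conditions, and $n,\tilde n$ are independent white noises. The functions $f,h$ are smooth, and $\inf f'>-\lambda_1(P)$. The field is continuous when $2k>d/2$, but $G=P^{-1}$ is of trace class only when $2k>d$. The gap contains the Laplacian in dimensions two and three. Our prototype is the nonlinear version of the image model of [9]:

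$$\text{(P)}\qquad -\Delta u+f(u)=n\ \text{ in } D=(0,1)^2,\qquad u|_{\partial D}=0,\qquad \dot y=u+\tilde n .$$

With $\|\cdot\|$ the sup norm, the object of study is

$$J^\varepsilon(\phi)=\frac{\Pr(\|u-\phi\|\le\varepsilon)}{\Pr(\|Gn\|\le\varepsilon)} .\tag{1.2}$$

Its limit was found in [10] in a trace class setting. Outside the trace class, Mayer-Wolf and Zeitouni [22] obtained both nondegenerate and degenerate limits for a class of equations by FKG type inequalities. Evolution equations are treated in Hilbert norms in [2]. For $\Phi^4$ measures, [13] recovers the action in the plane by modifying the balls, and finds degeneracy in dimension three. To our knowledge, neither the rate at which (1.2) degenerates when $2k\le d$ nor its finite part has been identified.

We compute (1.2) up to a factor $1+o(1)$, for all $2k>d/2$ and all $\phi$ in the domain of $P$ (theorem 4.1). For (P) the result reads

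$$J^\varepsilon(\phi)\sim{\det}_2\big(I+f'(\phi)G\big)\exp\Big\{-\frac12\int_D\big(-\Delta\phi+f(\phi)\big)^2+\frac1{2\pi}\int_D f'(\phi(x))\log\frac{\kappa_2\,r_D(x)}{\varepsilon}\,dx\Big\}.\tag{1.3}$$

Here $\det_2$ is the Carleman-Fredholm determinant, $r_D$ is the conformal radius, and $\kappa_2>0$ is universal. For the Laplacian in dimension three there are at most two counterterms, involving $f'(\phi)$ and $f'''(\phi)$, and $\varepsilon^2\log J^\varepsilon(\phi)\to\kappa_3\int_Df'(\phi)$ with a universal $\kappa_3>0$.

For Gaussian priors and regular likelihoods, the most probable small balls are located by the Onsager-Machlup functional [8], [17]. In the range $2k\le d$, a nonlinearity of any size changes this. We prove an upper bound that is uniform over all continuous centers with $\|\phi\|\le R$, and deduce that the best centers asymptotically maximize $\int f'(\phi)$, whatever the data (theorem 5.2). For example, take (P) with $f(t)=b\arctan t$ and any $b>0$. Then these estimators tend to zero. With $f(t)=b\arctan(t-1)$, the posterior has no mode. A degeneracy of a different origin, for radial projections of Gaussian measures, appears in [18].

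The main tool is that the field $Gn$, conditioned on $\|Gn\|\le\varepsilon$, concentrates like a field with a large mass (lemma 3.2). That walls generate a mass is a familiar idea for lattice interfaces [6]. The closest inequality we know is Klartag's for log-concave measures on a cube [15].

We do not compute $\kappa_2$ or $\kappa_3$. When $2k<d$, the counterterms are specified as Gaussian conditional expectations, and we do not expand them explicitly to precision $o(1)$.

Section 2 defines the model. Section 3 studies the conditioned Gaussian field, section 4 the prior density, and section 5 the estimator. The existence of $\kappa_2$ and $\kappa_3$ is proved in the appendix.

## 2. Model Definition

Let $D$ be a bounded Lipschitz domain and $\Omega$ an open cube containing $\bar D$. The norms of $C(\bar D)$, $L^2(D)$ and $W^{m,2}(D)$ are $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_{m,2}$, and $\langle g,g'\rangle=\int_Dgg'$. Let $P$ be a strongly elliptic differential operator of order $2k$ with real coefficients, smooth on $\bar D$. We assume throughout:

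**(A1)** $2k>d/2$, and $P$ with domain $H=W^{2k,2}(D)\cap W_0^{k,2}(D)$ is self-adjoint in $L^2(D)$, with eigenvalues $0<\lambda_1\le\lambda_2\le\dots$

This covers symmetric coercive operators on smooth domains [1], and $-\Delta$ on convex domains with $d\le3$. The norm $\|\psi\|_H=\|P\psi\|_2$ is equivalent to $\|\psi\|_{2k,2}$ on $H$.

Let $e_j$ be the orthonormal eigenfunctions, $\Pi_m$ the projection on the first $m$ of them, and $n_j=n(e_j)$. The field $v=Gn=\sum_jn_jGe_j$ is continuous. Its law $\mu$ has Cameron-Martin space $H$. By a solution of (1.1) we mean $u\in C(\bar D)$ with

$$u+Gf(u)=v.\tag{2.1}$$

**(A2)** $f,h\in C^\infty(\mathbf R)$, $\inf f'>-\lambda_1$, and (2.1) has a solution almost surely.

The solution is unique, since $\psi=u-v$ solves the strongly monotone equation $P\psi+f(v+\psi)=0$. For the same reason, existence is automatic if $f'$ is bounded. Let $\nu$ be the law of $u$.

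By uniqueness, the restriction of $\nu$ to $\{\|w\|\le R\}$ depends only on $f|_{[-R,R]}$. All our estimates take place in such sets. In the proofs we therefore assume $f,h\in C_c^\infty(\mathbf R)$; a slowly varying cutoff preserves $\inf f'>-\lambda_1$. We write $f(t)=\int\hat f(\theta)e^{i\theta t}d\theta$, and likewise for $h$.

Let $B_\varepsilon=\{\|w\|\le\varepsilon\}$. We write $E$ for expectation under $\mu$, and $E_\varepsilon,\mathrm{Var}_\varepsilon$ for mean and variance under $\mu(\cdot\,|B_\varepsilon)$. Put

$$\alpha=2k-\frac d2,\qquad \beta=\frac d{4k-d},\qquad \ell=\varepsilon^{1/\alpha},\qquad\text{so that}\quad \ell^{-d/2}=\varepsilon^{-\beta}.$$

Throughout, $\varepsilon$ is small. Constants $C,c$ depend neither on $\varepsilon$ nor on the truncation index $m$. We use the following known facts.

**(F1)** Let $X$ be a centered Gaussian field on a compact set. If its Cameron-Martin unit ball consists of restrictions of a bounded subset of $W^{p,2}(\mathbf R^d)$, $p>d/2$, then $-\log\Pr(\|X\|\le\varepsilon)\le C\varepsilon^{-d/(p-d/2)}$ for $\varepsilon\le1$. This is the entropy bound of [3] combined with [20]. In particular,

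$$-\log\mu(B_\varepsilon)\le C\ell^{-d}.\tag{2.2}$$

**(F2)** (Anderson's inequality [5].) The centered Gaussian measure of a symmetric convex set does not increase when the set is translated, or when the Cameron-Martin unit ball is enlarged.

**(F3)** The spectral function $e(x,\lambda)=\sum_{\lambda_j\le\lambda}e_j(x)^2$ is at most $C\lambda^{d/2k}$, by the Sobolev interpolation inequality. For each $x\in D$, by [12],
$$\lambda^{-d/2k}e(x,\lambda)\to a(x)=(2\pi)^{-d}\,\mathrm{vol}\{\xi:p(x,\xi)\le1\},$$
where $p$ is the principal symbol of $P$. Note that $\inf a>0$. For $G_M=(P+M)^{-1}$, $M\ge1$ and $V\in L^2(D)$, the upper bound gives the Hilbert-Schmidt estimates

$$\|VG\|_{HS}\le C\|V\|_2,\qquad \|VG_M\|_{HS}\le CM^{d/4k-1}\|V\|_2.\tag{2.3}$$

**(F4)** There is one extension operator, to functions compactly supported in $\Omega$, which is bounded on all the Sobolev spaces [26]. The space $W^{2k,2}(D)$ is an algebra. Moser's estimate [27, ch. 13] gives
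$$\|e^{i\theta\psi}-1\|_{2k,2}\le C_R(1+|\theta|)^{2k}\|\psi\|_{2k,2}\qquad\text{if }\|\psi\|\le R.$$

We next define the stochastic integral. Call $F(x,t)$ *admissible* if it is smooth in $t$, and $F,\partial_tF,\partial_t^2F$ are bounded by an $L^2(D)$ function times a polynomial in $|t|$. For $w\in C(\bar D)$ put $n_j(w)=\lambda_j\langle w,e_j\rangle$ and $F_j(w)=\langle F(\cdot,w),e_j\rangle$. With $n^m=\sum_{j\le m}n_je_j$ and $q_m=\sum_{j\le m}e_j^2/\lambda_j$, define

$$\delta_m[F](w)=\sum_{j\le m}\Big(n_jF_j-\frac{\partial F_j}{\partial n_j}\Big)=\int_D\big(F(x,w)\,n^m(w)-\partial_tF(x,w)\,q_m\big)\,dx .\tag{2.4}$$

This is defined for every $w$. It is the Skorokhod integral of $\Pi_mF(\cdot,v)$, so it converges in $L^2(\mu)$ to the Skorokhod integral $\delta[F]$ of $F(\cdot,v)$ [23, section 1.3].

**Theorem 2.1** (Ramer [24], Kusuoka [16]). *If $f\in C_c^\infty(\mathbf R)$ and $\inf f'>-\lambda_1$, then*

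$$\frac{d\nu}{d\mu}(v)={\det}_2\big(I+f'(v)G\big)\exp\Big(-\delta[f]-\frac12\|f(v)\|_2^2\Big),\tag{2.5}$$

*and the determinant is positive and bounded.*

*Proof.* The map $w\mapsto w+Gf(w)$ is bijective. The perturbation is continuously $H$-differentiable with Hilbert-Schmidt derivative, and $I+f'(w)G=(P+f'(w))G$ is invertible. These are the hypotheses of Kusuoka's theorem (see [23, section 4.1]), which gives (2.5) with $|\det_2|$. Invertibility persists for $tf$, $0\le t\le1$, so the determinant is positive. It is bounded by (2.3). ∎

## 3. The Gaussian Field Conditioned on a Small Ball

We start from the Gaussian Prékopa-Leindler inequality, cf. [11]. Its use for concentration follows Maurey [21] and Bobkov and Ledoux [4].

**Lemma 3.1.** *Let $\gamma$ be a centered Gaussian measure whose Cameron-Martin space is a closed subspace $H'$ of $H$. Let $\Phi_0,\Phi_1,\Phi\ge0$ be integrable Borel functions such that*
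$$\Phi_0(w_0)\Phi_1(w_1)\le\Phi\big(\tfrac{w_0+w_1}2\big)^2\exp\big(\tfrac14\|w_0-w_1\|_H^2\big)\quad\text{whenever }w_0-w_1\in H'.$$
*Then $\int\Phi_0\,d\gamma\int\Phi_1\,d\gamma\le(\int\Phi\,d\gamma)^2$.*

*Proof.* In finite dimension this is the Prékopa-Leindler inequality. In general, apply it to the first $m$ coordinates in an orthonormal basis of $H'$, with the others fixed. As $m\to\infty$, the three partial integrals converge almost surely to the full integrals, by reverse martingale convergence and the zero-one law. ∎

For $0<r\le1$ define
$$N_r(\psi)^2=\|\psi\|_{2k,2}^2+r^{-4k}\|\psi\|_2^2 .$$
Part (b) of the next lemma says that the conditioning strengthens the Cameron-Martin norm to $N_\ell$.

**Lemma 3.2.** *Let $X,Y$ be Borel functions on $C(\bar D)$, bounded on bounded sets.*

*(a) Let $\phi\in C(\bar D)$. Suppose that $X(w_0)+Y(w_1)\le\frac14\|w_0-w_1\|_H^2$ for all $w_0\in\phi+B_\varepsilon$ and $w_1\in B_\varepsilon$ with $w_0-w_1\in H$. Then*
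$$E[e^X;\phi+B_\varepsilon]\;E_\varepsilon e^Y\le\mu(B_\varepsilon).$$

*(b) There is $c_*>0$, independent of $\varepsilon$, with the following property. If $X(w_0)+Y(w_1)\le c_*N_\ell(w_0-w_1)^2$ for all $w_0,w_1\in B_\varepsilon$ with $w_0-w_1\in H$, then*
$$E_\varepsilon e^X\,E_\varepsilon e^Y\le1.$$

*Proof.* For (a), apply lemma 3.1 with $\Phi$ the indicator of $\phi/2+B_\varepsilon$, and then (F2). We prove (b) in three steps.

*Step 1: local coordinates.* Let $Q_i$ be the open cubes of a grid of mesh $A\ell$ that lie in $D$. Let $b_i\ge0$ be the copy in $Q_i$ of a fixed smooth bump, normalized by $\|b_i\|_H=1$. Since $P$ is local, the $b_i$ are orthonormal in $H$. Their heights are comparable to $(A\ell)^\alpha=A^\alpha\varepsilon$, so we can fix $A$ such that $2\varepsilon\le\|b_i\|\le C\varepsilon$. Then $N_\ell(b_i)\le C$.

For $\psi\in H$ put $\vartheta_i(\psi)=\min_{\bar Q_i}|\psi|/\|b_i\|$. Since $D$ is Lipschitz, dilates $Q_i^*$ of the $Q_i$ by a fixed factor cover $D$ with bounded overlap. Extend $\psi$ by (F4). The Sobolev-Poincaré inequality gives
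$$\int_{Q_i^*}\psi^2\le C\ell^d\min_{\bar Q_i}\psi^2+C\sum_{j=1}^{2k}\ell^{2j}\int_{Q_i^*}|\nabla^j\psi|^2 .$$
Sum over $i$ and use $\ell^{2j}\int|\nabla^j\psi|^2\le\eta\|\psi\|_2^2+C_\eta\ell^{4k}\|\psi\|_{2k,2}^2$ with $\eta$ small. Since $\ell^{d-4k}=\varepsilon^{-2}$, we get $N_\ell(\psi)^2\le C(\|\psi\|_H^2+\sum_i\vartheta_i(\psi)^2)$. We may therefore choose $c_*$ such that, for all $\psi\in H$ and all vectors $x=(x_i)$,

$$c_*N_\ell\Big(\psi+\sum_ix_ib_i\Big)^2\le K(\psi)+\frac{|x|^2}8,\qquad K(\psi)=\frac14\|\psi\|_H^2+\frac3{32}\sum_i\vartheta_i(\psi)^2.\tag{3.1}$$

*Step 2: strict log-concavity.* Write $v=z+\sum x_ib_i$, where $x$ has the standard Gaussian law $\gamma$ and is independent of $z$. The section $I(z)=\{x:z+\sum x_ib_i\in B_\varepsilon\}$ is either empty or a product of intervals of length at most $1$. The $i$-th interval has endpoints
$$\sup_{\{b_i>0\}}\frac{-\varepsilon-z}{b_i}\qquad\text{and}\qquad\inf_{\{b_i>0\}}\frac{\varepsilon-z}{b_i}.$$
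Let $\Phi(z)=\gamma(I(z))$. We claim that if $\psi=z_0-z_1\in H$ and $\bar z=(z_0+z_1)/2$, then

$$\Phi(z_0)\Phi(z_1)\le\Phi(\bar z)^2\exp\Big(-\frac3{16}\sum_i\vartheta_i(\psi)^2\Big).\tag{3.2}$$

We may assume that the left side is positive. If $\vartheta_i>0$, then $\psi$ has constant sign on $\bar Q_i$. Hence both endpoints of the $i$-th interval move by at least $\vartheta_i$ between $z_0$ and $z_1$.

Interpolate linearly between these two intervals by $[a_-(\tau),a_+(\tau)]$, $0\le\tau\le1$. Let $\bar x$ and $\sigma^2$ be the mean and variance of the normal law conditioned on this interval, and $p_\pm$ its density at $a_\pm$. Then $\bar x=p_--p_+$, and differentiation gives
$$-\frac{d^2}{d\tau^2}\log\gamma([a_-,a_+])=p_-(\bar x-a_-)\dot a_-^2+p_+(a_+-\bar x)\dot a_+^2+p_-p_+(\dot a_+-\dot a_-)^2 .$$
Integration by parts gives $p_-(\bar x-a_-)+p_+(a_+-\bar x)=1-\sigma^2\ge3/4$. The displayed expression is thus at least $\frac34\vartheta_i^2$. Since $I(\bar z)\supset\frac12(I(z_0)+I(z_1))$, (3.2) follows.

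*Step 3: integration.* Let $\Phi_0(z)$ and $\Phi_1(z)$ be the $\gamma$-integrals of $e^X$ and $e^Y$ over $I(z)$. By (3.1) and lemma 3.1 in the variable $x$,
$$\int_{I(z_0)}e^{2X}d\gamma\int_{I(z_1)}e^{2Y}d\gamma\le e^{2K(\psi)}\Phi(\bar z)^2 .$$
By Cauchy-Schwarz and (3.2),
$$\Phi_0(z_0)^2\Phi_1(z_1)^2\le e^{2K(\psi)}\Phi(\bar z)^2\Phi(z_0)\Phi(z_1)\le e^{\|\psi\|_H^2/2}\Phi(\bar z)^4 .$$
Lemma 3.1 for the law of $z$ completes the proof. ∎

Let $X$ be twice differentiable on $C(\bar D)$, with derivatives bounded on bounded sets. Lemma 3.2 implies two Poincaré inequalities, in which $\psi$ ranges over $H$:

$$\mathrm{Var}_\varepsilon X\le E_\varepsilon\sup_{\|\psi\|_H\le1}|DX\cdot\psi|^2,\tag{3.3}$$

$$\mathrm{Var}_\varepsilon X\le CE_\varepsilon\sup_{N_\ell(\psi)\le1}|DX\cdot\psi|^2.\tag{3.4}$$

Indeed, let $c$ be $1/4$ or $c_*$, and let $|DX|$ be the corresponding dual norm. For small $t>0$ and a suitable $C_X$, the lemma applies (with $\phi=0$) to the pair $tX$ and $-tX-t^2|DX|^2/(4c-C_Xt)$. The terms of order $t^2$ give $\mathrm{Var}_\varepsilon X\le E_\varepsilon|DX|^2/4c$.

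Let $S$ be the covariance of the conditioned noise, $\langle Se_i,e_j\rangle=E_\varepsilon n_in_j$, and let $T=I-S$. By symmetry and (3.3), $0\le S\le I$. The second estimate below is a form of the Stein discrepancy bound of Courtade, Fathi and Pananjady [7].

**Lemma 3.3.** *We have $\|T\|_{HS}^2\le\operatorname{tr}T\le C\ell^{-d}$. For admissible $F$,*

$$|E_\varepsilon\delta_m[F]|\le C\ell^{-d/2}\,\Big\|\sup_{|t|\le\varepsilon}|\partial_tF(\cdot,t)|\Big\|_2,\tag{3.5}$$

*and the same bound holds for $\delta[F]$.*

*Proof.* Let $K_m=\{x\in\mathbf R^m:\|\sum_{j\le m}x_jGe_j\|\le\varepsilon\}$. The function $g(t)=\log\gamma(tK_m)$ is concave and nonpositive. By (F2) and (2.2),
$$\sum_{j\le m}\big(1-E[x_j^2\,|\,K_m]\big)=g'(1)\le-2g(1/2)\le-2\log\mu(B_{\varepsilon/2})\le C\ell^{-d}.$$
Each summand is nonnegative, by the argument for (3.3). The series for $v$ converges uniformly almost surely. Also $\mu(\|v\|=\varepsilon)=0$, because $\log\mu(B_\varepsilon)$ is finite and concave in $\varepsilon$, hence continuous. So the $j$-th summand tends to $\langle Te_j,e_j\rangle$, and Fatou's lemma bounds $\operatorname{tr}T$.

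For real $F$, apply (3.3) to $n_j+tF_j$ and sum over $j\le m$. Dropping the variances of the $F_j$, we obtain for all real $t$
$$2t\,E_\varepsilon\delta_m[F]\le\operatorname{tr}T+t^2E_\varepsilon\|\partial_tF(\cdot,v)G\|_{HS}^2 .$$
Optimize in $t$ and use (2.3). The bound for $\delta[F]$ follows by letting $m\to\infty$. ∎

We now control the stochastic integral under all Cameron-Martin shifts at once. Suppressing the index $m$, put
$$Y_\theta(w)=e^{i\theta w}\big(n^m(w)-i\theta q_m\big),\qquad\text{so that}\quad\langle g,Y_\theta\rangle=\delta_m[g(x)e^{i\theta t}].$$
By (2.4), for every $w\in C(\bar D)$ and $\psi\in H$,

$$\delta_m[f](w+\psi)=\langle f(w+\psi),\Pi_mP\psi\rangle+\int\hat f(\theta)\,\langle e^{i\theta\psi},Y_\theta(w)\rangle\,d\theta.\tag{3.6}$$

Let $\chi_\xi(x)=e^{i\xi\cdot x}$ be the Fourier characters of the cube $\Omega$. Define
$$\omega_r(\xi)=r^{-4k}+|\xi|^{4k},\qquad N_r^*(Y)^2=\sum_\xi\frac{|\langle\chi_\xi,Y\rangle|^2}{\omega_r(\xi)} .$$
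By (F4), $|\langle g,Y\rangle|\le CN_r(g)N_r^*(Y)$. Also $\sum_\xi\omega_r(\xi)^{-1}\le Cr^{2\alpha}$.

**Lemma 3.4.** *With $q=4+4\beta$, uniformly in $m$ and $\theta$,*
$$E_\varepsilon N_\ell^*(Y_\theta)^2\le C\varepsilon^2(1+|\theta|)^q,\qquad E_\varepsilon N_1^*(Y_\theta-E_\varepsilon Y_\theta)^2\le C(1+|\theta|)^q .$$

*Proof.* By (3.5), $\|E_\varepsilon Y_\theta\|_2\le C|\theta|\ell^{-d/2}$. Hence

$$N_\ell^*(E_\varepsilon Y_\theta)\le C\ell^{2k}\|E_\varepsilon Y_\theta\|_2\le C\varepsilon|\theta|.\tag{3.7}$$

The derivative of $\langle\chi_\xi,Y_\theta\rangle$ in the direction $\psi$ is $\langle\chi_\xi e^{i\theta v},\Pi_mP\psi\rangle+i\theta\langle\psi,\chi_\xi Y_\theta\rangle$. So (3.4) gives

$$\mathrm{Var}_\varepsilon\langle\chi_\xi,Y_\theta\rangle\le C+C\theta^2\sum_{\xi'}\frac{E_\varepsilon|\langle\chi_{\xi'},Y_\theta\rangle|^2}{\omega_\ell(\xi'-\xi)} .\tag{3.8}$$

Let $\ell\le r\le1$. From $\omega_\ell(\xi')\le C(\omega_r(\xi)+\omega_\ell(\xi'-\xi))$ we get
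$$\sum_\xi\frac1{\omega_r(\xi)\,\omega_\ell(\xi'-\xi)}\le\frac{Cr^{2\alpha}}{\omega_\ell(\xi')}.$$
Divide (3.8) by $\omega_r(\xi)$ and sum over $\xi$:

$$E_\varepsilon N_r^*(Y_\theta-E_\varepsilon Y_\theta)^2\le Cr^{2\alpha}\big(1+\theta^2E_\varepsilon N_\ell^*(Y_\theta)^2\big).\tag{3.9}$$

All these quantities are finite for fixed $m$. Suppose that $|\theta|\le c/\varepsilon$ with $c$ small. Take $r=\ell$, add the square of (3.7), and absorb the last term of (3.9) into the left side. This gives $E_\varepsilon N_\ell^*(Y_\theta)^2\le C\varepsilon^2(1+\theta^2)$. The second assertion then follows from (3.9) with $r=1$.

For $|\theta|>c/\varepsilon$ a crude bound suffices. Let $F$ be real with $|F|,|\partial_tF|\le c_0$. For small $c_0$, the matrix $A=(\partial F_j/\partial n_i)_{i,j\le m}$ has $\|A\|_{HS}\le1/2$. Then $(n_j)_{j\le m}\mapsto(n_j+F_j)_{j\le m}$ is a diffeomorphism for fixed $(n_j)_{j>m}$. Changing variables,
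$$E\Big[{\det}_2(I+A)\exp\Big(-\delta_m[F]-\frac12\sum_{j\le m}F_j^2\Big)\Big]=1 .$$
Applied to $\pm F$, this gives $Ee^{|\delta_m[F]|}\le C$. By (2.2), $E_\varepsilon\delta_m[F]^2\le C\ell^{-2d}$. Take for $F$ the real and imaginary parts of $c_0\chi_\xi e^{i\theta t}/|\theta|$. We obtain
$$E_\varepsilon N_1^*(Y_\theta)^2\le C\theta^2\varepsilon^{-4\beta}\le C\varepsilon^2|\theta|^q .$$
Since $N_\ell^*\le N_1^*$, both assertions follow. ∎

## 4. Prior Density – The Renormalized Onsager-Machlup Functional

**Definition 4.1.** The counterterms $c_j^\varepsilon\in L^2(D)$ are given by
$$\langle c_j^\varepsilon,g\rangle=-\frac1{j!}E_\varepsilon\delta[g(x)t^j],\qquad g\in L^2(D).$$

They depend on $P$, $D$ and $\varepsilon$, but not on $f$. By symmetry they vanish for even $j$. By lemma 3.3 they are well defined, and

$$\|c_j^\varepsilon\|_2\le C\varepsilon^{j-1-\beta}.\tag{4.1}$$

**Theorem 4.1.** *Assume (A1) and (A2). For $\phi\in H$ let*
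$$C_\varepsilon(\phi)=\sum_{j\text{ odd},\ j\le\beta+1}\ \int_Dc_j^\varepsilon(x)f^{(j)}(\phi(x))\,dx .$$
*Then*

$$\lim_{\varepsilon\to0}e^{-C_\varepsilon(\phi)}J^\varepsilon(\phi)=J(\phi):={\det}_2\big(I+f'(\phi)G\big)\exp\Big(-\frac12\|P\phi+f(\phi)\|_2^2\Big).\tag{4.2}$$

*Proof.* Let $F(x,t)=P\phi(x)+f(\phi(x)+t)$. Combine (2.5), the Cameron-Martin formula, and the limit $m\to\infty$ of (3.6) with $\psi=\phi$. This gives
$$J^\varepsilon(\phi)=E_\varepsilon\Big[{\det}_2\big(I+f'(\phi+v)G\big)\exp\Big(-\delta[F]-\frac12\|F(\cdot,v)\|_2^2\Big)\Big].$$
The determinant and the norm converge uniformly on $B_\varepsilon$. Therefore
$$J^\varepsilon(\phi)=(1+o(1))\,J(\phi)\,E_\varepsilon e^{-\delta[F]}.$$
Expand $F$ in $t$ to order $j_0=\lfloor\beta\rfloor+1$. The $t$-derivative of the remainder is $O(\varepsilon^{j_0})$ for $|t|\le\varepsilon$. By (3.5),
$$-E_\varepsilon\delta[F]=C_\varepsilon(\phi)+O(\varepsilon^{j_0-\beta})=C_\varepsilon(\phi)+o(1).$$
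By Jensen's inequality, it remains only to prove

$$\log E_\varepsilon e^{-\delta[F]}\le-E_\varepsilon\delta[F]+o(1).\tag{4.3}$$

Let $X_m=-\delta_m[F]$, and let $w$ and $w+\psi$ lie in $B_\varepsilon$, with $\psi\in H$. As in (3.6),
$$X_m(w)-X_m(w+\psi)=\langle F(\cdot,w+\psi),\Pi_mP\psi\rangle+\int\hat f(\theta)\,\langle e^{i\theta\phi}(e^{i\theta\psi}-1),Y_\theta(w)\rangle\,d\theta .$$

In the first term, $F(\cdot,w+\psi)=g+O(\varepsilon)$ with $g=P\phi+f(\phi)$. For every $m_0$,
$$|\langle g,\Pi_mP\psi\rangle|\le\lambda_{m_0}\|g\|_2\|\psi\|_2+\|g-\Pi_{m_0}g\|_2\|\psi\|_H .$$
Since $\|\psi\|_2\le\ell^{2k}N_\ell(\psi)$, the first term is bounded by $\eta_\varepsilon N_\ell(\psi)$, where $\eta_\varepsilon\to0$ does not depend on $m$.

In the second term, (F4) gives $N_\ell(e^{i\theta\phi}(e^{i\theta\psi}-1))\le C_\phi(1+|\theta|)^{4k}N_\ell(\psi)$. Altogether $|X_m(w+\psi)-X_m(w)|\le Z_m(w)N_\ell(\psi)$, where
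$$Z_m=\eta_\varepsilon+C_\phi\int|\hat f(\theta)|(1+|\theta|)^{4k}N_\ell^*(Y_\theta)\,d\theta .$$
By lemma 3.4, $\sup_mE_\varepsilon Z_m^2\to0$.

Lemma 3.2(b) applies to $X_m$ and $-X_m-Z_m^2/4c_*$. With Jensen's inequality it yields
$$\log E_\varepsilon e^{X_m}\le E_\varepsilon X_m+E_\varepsilon Z_m^2/4c_* .$$
Let $m\to\infty$ and use Fatou's lemma to get (4.3). ∎

We turn to the leading counterterm. For $2k\le d$ its size is
$$s(\varepsilon)=\log(1/\varepsilon)\quad(2k=d),\qquad s(\varepsilon)=\ell^{2k-d}=\varepsilon^{1-\beta}\quad(2k<d).$$
By (4.1), the other counterterms are $O(\varepsilon s(\varepsilon))$. Below, $j_\varepsilon$ is a standard nonnegative mollifier of width $\sqrt\ell$, and functions on $D$ are extended by zero.

**Theorem 4.2.** *Assume (A1).*

*(a) If $2k>d$, then $c_1^\varepsilon(x)\to G(x,x)$ in $L^2(D)$.*

*(b) If $2k=d$, then $c_1^\varepsilon/\log(1/\varepsilon)\to2a$ in $L^2(D)$.*

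*(c) If $2k\le d$, then $\|c_1^\varepsilon\|_2\le Cs(\varepsilon)$. Moreover, given $\eta,K>0$ there is $c>0$ such that*
$$\liminf_{\varepsilon\to0}\ \langle c_1^\varepsilon,V_\varepsilon\rangle/s(\varepsilon)\ge c$$
*whenever $0\le V_\varepsilon\le K$, $\int V_\varepsilon\ge\eta$ and $\|V_\varepsilon-V_\varepsilon*j_\varepsilon\|_2\to0$.*

*Proof.* Define $c_1^{\varepsilon,m}$ like $c_1^\varepsilon$, with $\delta_m$ in place of $\delta$. By (2.4), $\langle c_1^{\varepsilon,m},V\rangle=\operatorname{tr}(\Pi_mVGT)$. Thus

$$\langle c_1^\varepsilon,V\rangle=\operatorname{tr}(VGT),\qquad\|c_1^\varepsilon-c_1^{\varepsilon,m}\|_2\le C\|T(I-\Pi_m)\|_{HS}\xrightarrow[m\to\infty]{}0.\tag{4.4}$$

Fix $0<\rho\le1$ and let $M=\rho\ell^{-2k}$. Let $g_M(x)$ be the diagonal of the kernel of $G-G_M=MG_MG$. Then

$$\langle c_1^\varepsilon,V\rangle=\langle g_M,V\rangle-M\operatorname{tr}(VG_MGS)+\operatorname{tr}(VG_MT).\tag{4.5}$$

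We have $\|GS\|_{HS}^2\le\|GS^{1/2}\|_{HS}^2=E_\varepsilon\|v\|_2^2\le C\varepsilon^2$. By (2.3) and lemma 3.3,

$$M|\operatorname{tr}(VG_MGS)|\le C\rho^{d/4k}\ell^{2k-d}\|V\|_2,\qquad|\operatorname{tr}(VG_MT)|\le C_\rho\,\ell^{2k-d}\|V\|_2,\tag{4.6}$$

where $C$ does not depend on $\rho$. Next,
$$g_M(x)=\int_{\lambda_1}^\infty e(x,\lambda)\frac{M(2\lambda+M)}{\lambda^2(\lambda+M)^2}\,d\lambda .$$
By (F3), the following limits hold pointwise and boundedly as $M\to\infty$:

- $g_M\to G(x,x)$ if $2k>d$;
- $g_M/\log M\to a$ if $2k=d$;
- $M^{1-d/2k}g_M$ tends to a positive multiple of $a$ if $2k<d$.

Taking $\rho=1$ proves (a), (b) and the upper bound in (c). For $2k=d$, the lower bound follows from (b).

Let $2k<d$. We first show that, for fixed $\rho$,

$$\operatorname{tr}(V_\varepsilon G_MT)\ge-o(s(\varepsilon)).\tag{4.7}$$

For $\eta'>0$ put $W=(\eta'+V_\varepsilon*j_\varepsilon)^{1/2}$. By (4.6), since $\eta'$ is arbitrary, it suffices to prove (4.7) with $W^2$ in place of $V_\varepsilon$. Multiplication by $W$ preserves $H$, so
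$$W^2G_M=WG_MW+WG_M[P,W]G_M .$$
The first operator on the right is nonnegative, and so is its trace against $T$. Derivatives of $W$ of order $j$ are $O(\ell^{-j/2})$. By interpolation, $G_M$ maps $L^2$ to $W^{2k-j,2}$ with norm $O(\ell^j)$. Hence $\|[P,W]G_M\|_{op}=O(\sqrt\ell)$. The second operator therefore contributes $O(\sqrt\ell\,\|G_M\|_{HS}\|T\|_{HS})=O(\sqrt\ell\,s(\varepsilon))$. This proves (4.7).

By (4.5)–(4.7),
$$\liminf\ \langle c_1^\varepsilon,V_\varepsilon\rangle/s(\varepsilon)\ge c\eta\rho^{d/2k-1}-CK\rho^{d/4k}.$$
Since $d<4k$, the right side is positive for small $\rho$. ∎

*Remark.* For $2k>d$, part (a) turns $\det_2$ into the Fredholm determinant, and no renormalization is needed. For $2k\le d$, a normalization independent of $\phi$ gives positive finite limits for all $\phi\in H$ if and only if $f$ is affine. Indeed, if $f$ is affine then $C_\varepsilon(\phi)$ does not depend on $\phi$. If $f'(t_1)>f'(t_2)$, take uniformly bounded $\phi_i\in H$ close in $L^2$ to the constants $t_i$. Then (c) gives $J^\varepsilon(\phi_1)/J^\varepsilon(\phi_2)\ge e^{cs(\varepsilon)}$.

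For the Laplacian we can say more. When $d=2$, define $r_D$ by
$$G(x,x')=\frac1{2\pi}\log\frac{r_D(x)}{|x-x'|}+o(1),\qquad x'\to x.$$
This is the conformal radius if $D$ is simply connected.

**Theorem 4.3.** *Let $P=-\Delta$ and assume (A1). There are constants $\kappa_2,\kappa_3\in(0,\infty)$, independent of $D$, such that weakly in $L^2(D)$*
$$c_1^\varepsilon-\frac1{2\pi}\log\frac{\kappa_2r_D}\varepsilon\to0\quad(d=2),\qquad\qquad\varepsilon^2c_1^\varepsilon\to\kappa_3\quad(d=3).$$

The proof is deferred to the appendix. Together with theorem 4.1 it gives (1.3) for every planar domain satisfying (A1). For $d=3$ it gives $\varepsilon^2\log J^\varepsilon(\phi)\to\kappa_3\int f'(\phi)$.

## 5. MAP Estimator

Let $\Pr_0$, with expectation $E_0$, be the law under which $\dot y$ is white noise. The true law of $y$ is absolutely continuous with respect to $\Pr_0$. It therefore suffices to prove statements in probability under $\Pr_0$. By Bayes' formula, the posterior law of $u$ is proportional to
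$$\nu_y(dw)=e^{L_y(w)}\nu(dw),\qquad L_y(w)=\int_Dh(w)\,dy-\frac12\|h(w)\|_2^2 .$$
Put $J_y^\varepsilon(\phi)=\nu_y(\phi+B_\varepsilon)/\mu(B_\varepsilon)$. This is the posterior probability of the ball, up to a factor independent of $\phi$.

**Definition 5.1.** An *$\varepsilon$-MAP estimator of amplitude $R$* is a $y$-measurable $\hat\phi_\varepsilon\in C(\bar D)$ such that $\|\hat\phi_\varepsilon\|\le R$ and
$$J_y^\varepsilon(\hat\phi_\varepsilon)\ge\tfrac12\sup_{\|\phi\|\le R}J_y^\varepsilon(\phi).$$
A *weak mode* (cf. [14], [18]) is a point $\phi$ in the support of the posterior such that $\liminf_{\varepsilon\to0}J_y^\varepsilon(\phi)/J_y^\varepsilon(\phi')\ge1$ for every $\phi'$ in the support.

**Corollary 5.1.** *Assume (A1) and (A2). For deterministic $\phi\in H$,*
$$e^{-C_\varepsilon(\phi)}J_y^\varepsilon(\phi)\to J(\phi)\,e^{L_y(\phi)}\qquad\text{in probability.}$$

*Proof.* For $\|w-\phi\|\le\varepsilon$, the variable $L_y(w)-L_y(\phi)$ is Gaussian under $\Pr_0$, with mean and standard deviation $O(\varepsilon)$. Hence $E_0|e^{L_y(w)-L_y(\phi)}-1|\le C\varepsilon$. Average over $\nu(dw\,|\,\phi+B_\varepsilon)$ and apply theorem 4.1. ∎

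The estimator may be rough, and it depends on $\varepsilon$ and $y$. We therefore need a bound that is uniform in the center. Let $f_R^*=\max_{|t|\le R}f'(t)$.

**Theorem 5.2.** *Assume (A1), (A2) and $2k\le d$, and let $R,\eta>0$. There are $c>0$ and a deterministic $\phi_0\in C_c^\infty(D)$ with $\|\phi_0\|\le R$ such that, outside an event whose probability tends to zero with $\varepsilon$,*
$$J_y^\varepsilon(\phi)\le e^{-cs(\varepsilon)}J_y^\varepsilon(\phi_0)$$
*for all $\phi\in C(\bar D)$ with $\|\phi\|\le R$ and $\int_D(f_R^*-f'(\phi))\ge\eta$.*

*Proof.* Write $s=s(\varepsilon)$. We proceed in two steps.

a) *A uniform upper bound.* Let
$$I_\varepsilon(\phi)=\inf\{\|\psi\|_H^2:\ \psi\in H,\ \|\psi-\phi\|\le2\varepsilon\}.$$
We may assume that it is finite, since otherwise the ball is a null set. We claim that there is $\zeta_\varepsilon(y)\ge0$ with $E_0\zeta_\varepsilon\le C$ such that, almost surely, for all $\|\phi\|\le R$,

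$$\log J_y^\varepsilon(\phi)\le\langle c_1^\varepsilon,f'(\phi)\rangle-\tfrac18I_\varepsilon(\phi)+C\varepsilon s+\zeta_\varepsilon.\tag{5.1}$$

Put $X_m(w)=-\delta_m[f](w)+\langle h(w),\Pi_m\dot y\rangle$. Along a subsequence, $X_m$ converges $\mu\otimes\Pr_0$ almost everywhere. By (2.5) and Fatou's lemma along that subsequence, for almost every $y$ and all $\phi$,

$$\nu_y(\phi+B_\varepsilon)\le C\liminf_mE[e^{X_m};\phi+B_\varepsilon].\tag{5.2}$$

Let $w\in B_\varepsilon$, $\psi\in H$ and $w+\psi\in\phi+B_\varepsilon$. Then $\|\psi-\phi\|\le2\varepsilon$. In (3.6), split $Y_\theta$ into its mean and its fluctuation. Use the Fourier representation of $h$ for the second term of $X_m$. By (F4),
$$X_m(w+\psi)\le-E_\varepsilon\delta_m[f(\psi(x)+t)]+Z_m(w)(1+\|\psi\|_H),$$
where
$$Z_m(w)=C+C\int(1+|\theta|)^{2k}\Big(|\hat f(\theta)|\,N_1^*\big(Y_\theta(w)-E_\varepsilon Y_\theta\big)+|\hat h(\theta)|\,N_1^*\big(e^{i\theta w}\Pi_m\dot y\big)\Big)d\theta\ \ge1 .$$
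This function depends neither on $\phi$ nor on $\psi$. For every $w$ we have $E_0N_1^*(e^{i\theta w}\Pi_m\dot y)^2\le C\sum_\xi\omega_1(\xi)^{-1}$. With lemma 3.4, this gives $E_0E_\varepsilon Z_m^2\le C$.

Expand $f(\psi+t)$ to second order in $t$. The even terms have mean zero, so (3.5) gives
$$-E_\varepsilon\delta_m[f(\psi(x)+t)]\le\langle c_1^{\varepsilon,m},f'(\phi)\rangle+C\varepsilon\|c_1^{\varepsilon,m}\|_2+C\varepsilon^{2-\beta}=:A_m .$$
Also
$$Z_m(1+\|\psi\|_H)\le3Z_m^2+\tfrac14\|\psi\|_H^2-\tfrac18I_\varepsilon(\phi).$$
Thus lemma 3.2(a) applies to $X_m$ and $\frac18I_\varepsilon(\phi)-A_m-3Z_m^2$. With Jensen's inequality,
$$\log\frac{E[e^{X_m};\phi+B_\varepsilon]}{\mu(B_\varepsilon)}\le A_m-\tfrac18I_\varepsilon(\phi)+3E_\varepsilon Z_m^2 .$$
Now (5.2), (4.4) and theorem 4.2(c) give (5.1), with $\zeta_\varepsilon=C+3\liminf_mE_\varepsilon Z_m^2$.

b) *Comparison with a fixed center.* Let $V=f_R^*-f'(\phi)\ge0$, with $\int V\ge\eta$. We claim that for some $c_1>0$, for all small $\varepsilon$ and all such $\phi$,

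$$\langle c_1^\varepsilon,V\rangle+\tfrac18I_\varepsilon(\phi)\ge c_1s.\tag{5.3}$$

Since $|\langle c_1^\varepsilon,V\rangle|\le Cs$, only the case $I_\varepsilon(\phi)\le C's$ needs proof. In that case $\phi$ is within $2\varepsilon$ of some $\psi\in H$ with
$$\|\nabla\psi\|_2\le C\|\psi\|_2^{1-1/2k}\|\psi\|_H^{1/2k}\le Cs^{1/4k}=o(\ell^{-1/2}).$$
The last step uses $d<4k$. Hence $\|V-V*j_\varepsilon\|_2\to0$, uniformly over these $\phi$. Theorem 4.2(c), applied to a nearly worst $\phi$ for each $\varepsilon$, proves (5.3).

By (5.1) and (5.3),
$$\log J_y^\varepsilon(\phi)\le\langle c_1^\varepsilon,f_R^*\rangle-c_1s+o(s)+\zeta_\varepsilon .$$
Choose $\phi_0\in C_c^\infty(D)$ with $\|\phi_0\|\le R$ and with $\|f_R^*-f'(\phi_0)\|_2$ so small that $|\langle c_1^\varepsilon,f_R^*-f'(\phi_0)\rangle|\le c_1s/2$. By corollary 5.1 and (4.1),
$$\log J_y^\varepsilon(\phi_0)\ge\langle c_1^\varepsilon,f_R^*\rangle-c_1s/2-o(s)-\zeta_\varepsilon',$$
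where $\zeta'_\varepsilon$ is bounded in probability. Since $s\to\infty$, the theorem follows. ∎

**Corollary 5.3.** *Assume (A1), (A2) and $2k\le d$.*

*(a) Any $\varepsilon$-MAP estimators of amplitude $R$ satisfy $f'(\hat\phi_\varepsilon)\to f_R^*$ in $L^1(D)$, in probability. If $f'$ has a unique maximizer $t^*$ in $[-R,R]$, then $\hat\phi_\varepsilon$ tends to the constant $t^*$ in $L^p(D)$, in probability, for every $p<\infty$.*

*(b) Almost surely, every weak mode $\phi$ satisfies $f'(\phi)\equiv\sup f'$. In particular, there is no weak mode if $f'(0)<\sup f'$. If $0$ is an isolated maximizer of $f'$, the only possible weak mode is $\phi\equiv0$.*

*Proof.* Part (a) is immediate from theorem 5.2. For (b), take $R$ and $1/\eta$ to be integers. Along a suitable sequence $\varepsilon\to0$, the inequality of theorem 5.2 holds eventually, almost surely. So a weak mode satisfies $f'(\phi)\equiv f_R^*$ for every integer $R\ge\|\phi\|$. Finally, functions in the support of the posterior are continuous and vanish on $\partial D$. ∎

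## Appendix

**Proof of theorem 4.3.** Here $k=1$ and $d\in\{2,3\}$. We compare the conditioned field with independent conditioned fields in small cubes. Step 1 uses subadditivity, as is usual for small ball constants of one-parameter processes [19].

*Step 1: the small ball constant.* For a bounded open set $U$, let $v_U$ be the centered Gaussian field with Cameron-Martin space $W_0^{2,2}(U)$ and norm $\|\Delta\cdot\|_2$, extended by zero. If the $U_i$ are disjoint open subsets of $U$, then $v_U$ is the sum of independent fields $v_{U_i}$ and an independent remainder. The remainder equals $v_U$ outside $\bigcup U_i$. Conditioning on it and using (F2), we get for compact $A$ disjoint from the $U_i$

$$\Pr(\|v_U\|\le\varepsilon)\le\Pr\big(\sup_A|v_U|\le\varepsilon\big)\prod_i\Pr(\|v_{U_i}\|\le\varepsilon).\tag{A.1}$$

By scaling, for a cube $Q$ of side $L\ell$ the number $p(L)=-\log\Pr(\|v_Q\|\le\varepsilon)$ depends only on $L$. By (A.1), $p(L')\ge\lfloor L'/L\rfloor^dp(L)$. By (F1), $p(L)\le CL^d$ for $L\ge1$. Therefore
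$$p(L)/L^d\to\sigma:=\sup_{L\ge1}p(L)/L^d<\infty .$$
Take $U=\Omega$ in (A.1) and fill $\Omega\setminus A$ with cubes of side $L\ell$. Letting $\varepsilon\to0$ and then $L\to\infty$, we find for each compact $A\subset\Omega$

$$-\log\Pr\big(\sup_A|v_\Omega|\le\varepsilon\big)\le(\sigma|A|+o(1))\ell^{-d}.\tag{A.2}$$

Write $v=v_D+z$, where $z$ is independent of $v_D$. The Cameron-Martin space of $z$ consists of the biharmonic functions in $H$. By (F2), the bound (A.2) with $A=\bar D$ holds for $v_D$.

To estimate $z$, let $A$ be a thin boundary layer of $\bar D$. By (F4), (F2) and (A.2),
$$-\log\Pr\big(\sup_A|z|\le\varepsilon\big)\le(C|A|+o(1))\ell^{-d}.$$
On the rest of $D$, interior regularity and (F1) with $p=3$ give the bound $o(\ell^{-d})$. Symmetric convex events are positively correlated under a centered Gaussian law (Royen [25]). As $|A|$ is arbitrarily small, $-\log\Pr(\|z\|\le\varepsilon)=o(\ell^{-d})$.

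For $0<\eta<1$ we have $\mu(B_\varepsilon)\ge\Pr(\|v_D\|\le(1-\eta)\varepsilon)\Pr(\|z\|\le\eta\varepsilon)$. We conclude that

$$-\log\mu(B_\varepsilon)\le(\sigma|D|+o(1))\ell^{-d}.\tag{A.3}$$

*Step 2: comparison of covariances.* Fix $L$, and let $Q_i$ be the cubes of a grid of mesh $L\ell$ that lie in $D$. Let $\Pi$ be the projection of $L^2(D)$ on $\bigoplus_i\Delta W_0^{2,2}(Q_i)$, so that $G\Pi n=\sum_iv_{Q_i}$. Let $K=\{\|G\Pi n\|\le\varepsilon\}$. By (A.3), for small $\varepsilon$,

$$\log\frac{\mu(K)}{\mu(B_\varepsilon)}\le\tau_L\ell^{-d},\qquad\tau_L=|D|\Big(\sigma-\frac{p(L)}{L^d}\Big)+\frac1L\xrightarrow[L\to\infty]{}0.\tag{A.4}$$

Let $I-T_K$ be the covariance of $n$ given $K$. Then $T_K=\bigoplus_iT_i$, where $T_i$ acts on $L^2(Q_i)$. Each $T_i$ is a translated and dilated copy of one operator $T^L\ge0$ on $L^2((0,L)^d)$. This operator is of trace class, by the proof of lemma 3.3.

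We claim that for symmetric Hilbert-Schmidt $B$ with $\|B\|_{op}\le1/8$,

$$\operatorname{tr}B(T_K-T)\le\log\frac{\mu(K)}{\mu(B_\varepsilon)}+C\|B\|_{HS}^2.\tag{A.5}$$

We may assume that $B$ has finite rank. Let $\Theta=\langle Bn,n\rangle-\operatorname{tr}B$, and define $\Theta'$ in the same way from $B'=\Pi B\Pi$. Then
$$E_\varepsilon\Theta=-\operatorname{tr}BT,\qquad E[\Theta'|K]=-\operatorname{tr}BT_K.$$
Under the measure $e^\Theta\mu/Ee^\Theta$, the law of $\Pi n$ given $(I-\Pi)n$ is a translate of its law under $e^{\Theta'}\mu/Ee^{\Theta'}$. The latter is centered Gaussian. Given $(I-\Pi)n$, the event $B_\varepsilon$ confines $G\Pi n$ to a translate of the ball that defines $K$. By Jensen's inequality, (F2) and $Ee^{\Theta'}\ge1$,
$$\mu(B_\varepsilon)e^{E_\varepsilon\Theta}\le E[e^\Theta;B_\varepsilon]\le Ee^\Theta\;\mu(K)\;E[e^{\Theta'}|K].$$
Here $Ee^\Theta=\det_2(I-2B)^{-1/2}\le\exp(C\|B\|_{HS}^2)$. Also, for $g\in L^2(D)$,
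$$\Theta'(n+g)-\Theta'(n)\le8\|B'n\|_2^2+\tfrac14\|g\|_2^2 .$$
Lemma 3.1 with $\Phi=1_K$ then gives $\log E[e^{\Theta'}|K]\le E[\Theta'|K]+8\|B\|_{HS}^2$. This proves (A.5).

Fix $V\in C_c^\infty(D)$ and $M=\rho\ell^{-2}$. Apply (A.5) to $\pm\sqrt{\tau_L}\,\ell^{-2}$ times the symmetric part of $VG_M$. Its operator norm is at most $1/8$ for large $L$. By (2.3) and (A.4),

$$|\operatorname{tr}VG_M(T-T_K)|\le C_{V,\rho}\sqrt{\tau_L}\,\ell^{2-d}.\tag{A.6}$$

*Step 3: identification of the limit.* Let $\Gamma_M(|x|)$ be the decaying fundamental solution of $M-\Delta$ in $\mathbf R^d$. By the maximum principle,

$$0\le\Gamma_M(|x-x'|)-G_M(x,x')\le\Gamma_M(\operatorname{dist}(x,\partial D)).\tag{A.7}$$

On the cubes that meet the support of $V$, this error is $O(e^{-c/\ell})$. Moreover, $V$ varies by $O(\ell)$ on each cube. By scaling,

$$\ell^{d-2}\operatorname{tr}(VG_MT_K)\to L^{-d}\operatorname{tr}\big((\rho-\Delta_{\mathbf R^d})^{-1}T^L\big)\int V.\tag{A.8}$$

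It remains to evaluate $g_M$. For $d=2$ we have $\ell=\varepsilon$. The expansion of $\Gamma_M$ at the origin and (A.7) give
$$g_M(x)=\frac1{2\pi}\log\frac{r_D(x)}\varepsilon+\text{const}(\rho)+O\big(\Gamma_M(\operatorname{dist}(x,\partial D))\big).$$
The last term tends to zero in $L^2(D)$, by dominated convergence. For $d=3$ we have $\ell=\varepsilon^2$, and in the same way $\ell g_M\to\sqrt\rho/4\pi$ locally uniformly in $D$.

Put $\tilde c^\varepsilon=c_1^\varepsilon-\frac1{2\pi}\log(r_D/\varepsilon)$ if $d=2$, and $\tilde c^\varepsilon=\varepsilon^2c_1^\varepsilon$ if $d=3$. By (4.5) and (4.6) with $\rho=1$, these functions are bounded in $L^2(D)$. Combining (4.5), (4.6), (A.6) and (A.8), we find numbers $\kappa(\rho,L)$, independent of $D$ and $V$, such that
$$\limsup_{\varepsilon\to0}\Big|\langle\tilde c^\varepsilon,V\rangle-\kappa(\rho,L)\int V\Big|\le C_V\rho^{d/4}+C_{V,\rho}\sqrt{\tau_L}.$$
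The right side is arbitrarily small if we take $\rho$ small and then $L$ large. Hence $\langle\tilde c^\varepsilon,V\rangle$ converges, and its limit depends on $(D,V)$ only through $\int V$. By linearity and boundedness in $L^2$, the functions $\tilde c^\varepsilon$ converge weakly to a universal constant.

For $d=2$ we write this constant as $\frac1{2\pi}\log\kappa_2$. For $d=3$ it is $\kappa_3$, which is positive by theorem 4.2(c). ∎
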